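# Markov Boundary of Multiple Variables: Sample Complexity and Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

The Markov boundary (MB) of several targets can be assembled from single-target searches when each target satisfies local composition and all independence tests are correct. We ask how much data the task requires. Let every variable take at most $q$ values. Suppose that, given the features, the targets are globally Markov for a connected graph of treewidth $w$ and maximum degree $\Delta$. Positivity is not assumed.

First, for **every** such graph and all sufficiently large $q$, we show that MB discovery needs at least $q^{(w+1)/(10\Delta)}$ observations in the worst case. This holds even when the graph and all single-target MBs are known, each target satisfies local composition, and there is one binary feature with a constant information margin. Second, given a margin, about $q^{w+s+1}$ observations suffice, where $s$ is at most the size of a smallest MB. For bounded $\Delta$ and $s$, the optimal exponent of $q$ is therefore $\Theta(w)$ as $q\to\infty$. Third, for bounded $\Delta$ and large $q$, the distributions faithful to an undirected graph have $q^{\Theta(w)}$ free parameters, whereas the positive ones have $q^{O(\Delta)}$.

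The lower bounds rest on a characterization of treewidth by linear codes whose words have connected supports. They extend to arbitrary degree with a loss of $O(\sqrt{\log w})$ in the exponent. For bounded degree, they extend to a fixed alphabet with a polylogarithmic loss.

**Keywords:** Markov blanket, Markov boundary, information equivalence, sample complexity, treewidth, Hammersley–Clifford theorem

## 1. Introduction

Graphical models describe a large distribution through its conditional independences (CIs). A Markov blanket (Mb) of a target screens it off from all other variables, and a Markov boundary (MB) is a minimal Mb (Pearl, 1988). MBs underlie many methods of feature selection (Tsamardinos et al., 2003; Statnikov et al., 2013).

Liu and Liu (2018) studied MBs of several targets. Under local intersection they proved *additivity*: the joint MB is the union of the individual MBs, less the targets. Without intersection, supplementary variables may be needed. Their algorithm `MIAMB` finds these by taking the targets in a chosen order, and it is correct if each target satisfies local composition and every CI test is correct. They asked whether some order is best for both accuracy and complexity.

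Behind this lies a more basic question: can the problem for many targets be made as cheap as the problems for single targets, and if not, what determines its cost? We show that the worst-case cost in observations is governed by the treewidth $w$ of the graph on the targets. For each connected graph of bounded degree, with a fixed information margin and a joint MB of bounded size, it is $q^{\Theta(w)}$ as the alphabet size $q$ grows. The lower bound applies to all algorithms, and it holds under the composition assumption of `MIAMB`. The upper bound comes from an elimination ordering of minimum width.

The same construction measures how far the Hammersley–Clifford theorem fails without positivity. Moussouris (1974) found a Markov distribution on the four-cycle that does not factorize. Geiger et al. (2006) described the difference between the two properties algebraically. Chandgotia and Meyerovitch (2016) found lattice Markov fields that are not Gibbs for any shift-invariant finite-range interaction. We determine, up to a constant factor in the exponent of $q$, the dimension of the Markov model of every connected graph of bounded degree. The lower bound persists under faithfulness to the graph, so even the full list of its independences and dependences cannot replace positivity.

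Several other lines of work are related. Gasse et al. (2015) and Wu et al. (2020) study MBs of multiple labels. Amini et al. (2022) and Lee et al. (2026) study MB discovery under assumptions weaker than faithfulness. Vandermeulen et al. (2024) give graph-dependent upper bounds for estimating Lipschitz Markov densities. Treewidth is known to be necessary for efficient *computation*, under complexity hypotheses (Chandrasekaran et al., 2008; Marx, 2010). Our bounds concern observations and are unconditional. The lower bounds are the main contribution. The upper bounds use familiar factorization arguments (Dasgupta, 1997; Daskalakis and Pan, 2017).

Section 2 fixes the setting. Section 3 introduces connected codes and states the lower bounds. Section 4 gives two algorithms and compares the bounds. Section 5 records the limits of the results. Quoted results and all proofs are in the appendices.

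## 2. Preliminaries and Motivations

The variables form a set $V=T\cup F$, with disjoint sets of targets $T$ and features $F$. Put $k=|T|\ge3$ and $p=|V|$. Each variable takes at most $q\ge4$ values. The data are $n$ independent observations. Entropy $H$, mutual information $I$ and $\log$ are taken in base two.

### 2.1 Preliminaries

We use the usual symmetry, decomposition, weak union and contraction rules for CI. A target $t$ satisfies *local composition* if $t\perp\!\!\!\perp X_1\mid Z$ and $t\perp\!\!\!\perp X_2\mid Z$ imply $t\perp\!\!\!\perp X_1\cup X_2\mid Z$ for all $X_1,X_2,Z\subseteq V\setminus\{t\}$.

**Definition 1** *A set $M\subseteq V\setminus U$ is an Mb of $U$ if $U\perp\!\!\!\perp V\setminus(U\cup M)\mid M$. An MB is an inclusion-minimal Mb. A distribution has margin $\gamma\in(0,1]$ if, for every $M\subseteq F$, the loss*
$$I(T;F\setminus M\mid M)=H(T\mid M)-H(T\mid F)$$
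*is either zero or at least $\gamma$.* ■

The loss vanishes exactly when $M$ is an Mb of $T$. By weak union, enlarging an Mb gives an Mb.

### 2.2 Target Graphs and Orderings

Throughout, $G$ is a connected undirected graph on $T$ with maximum degree $\Delta$. For $U\subseteq T$, let $\partial U$ be the set of vertices outside $U$ that have a neighbor in $U$.

**Definition 2** *$G$ is a target graph of a distribution if $\partial U\cup F$ is an Mb of $U$ for every $U\subseteq T$.* ■

This is the global Markov property of the targets given the features. In any Bayesian network it holds for the subgraph of the moral graph induced on $T$, and for its supergraphs. The condition is empty for $U=T$, so it does not say which features belong to an MB of $T$.

Given an ordering $t_1,\dots,t_k$ of $T$, let $D_i$ be the component of $t_i$ in the subgraph induced on $\{t_i,\dots,t_k\}$. Put
$$B_i=\partial D_i\subseteq\{t_1,\dots,t_{i-1}\}.$$
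The *width* of the ordering is $\max_i|B_i|$. The least possible width is the *treewidth* $w$ of $G$. This is the standard description by elimination orderings, with $t_k$ eliminated first.

A distribution on $T$ is *faithful to $G$* if, for disjoint $A,B,Z\subseteq T$ with $A,B$ nonempty, $A\perp\!\!\!\perp B\mid Z$ holds exactly when $Z$ separates $A$ from $B$ in $G$. Such a distribution satisfies intersection and composition, because graph separation does.

### 2.3 Motivations

There are two motivations. The first is discovery. If the features have many alternative explanations among the targets, a feature can be absent from every single-target MB and still belong to the joint MB. We want to know how hard it is to detect such a supplementary feature.

The second is prediction. An MB $M$ is sought in order to estimate $\mathbb P(T\mid M)$. Under positivity, the single-target conditional distributions determine the joint one (Besag, 1974). Intersection can replace positivity in the additivity theorem, so one may hope that it can do so here as well.

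## 3. Lower Bounds for Multiple Variables

We look for a large set of configurations on which *every* distribution is globally Markov. On such a set, the graph gives the statistician no further help. The proofs for this section are in Appendix B.

### 3.1 Connected Codes

**Definition 3** *Give each $t\in T$ a vector space $\mathcal A_t$ over $\mathbb F_2$ with at most $b$ elements. A connected code on $G$ with alphabet size $b$ is a subspace $\mathcal C\subseteq\bigoplus_t\mathcal A_t$ in which the support $\{t:x_t\ne0\}$ of every nonzero word $x$ has at least two vertices and induces a connected subgraph. Let $N(G,q)$ be the largest size of a connected code with alphabet size $q-2$.* ■

Two symbols are held in reserve for Subsection 3.2. Copying one bit to all targets shows that $N(G,q)\ge2$.

**Lemma 1** *Let $\mathcal C$ be a connected code and $Z\subseteq T$. At most one component of $G-Z$ contains a vertex $t$ for which $x_t$ is not a function of $x_Z$ on $\mathcal C$. Moreover, every $x_t$ is a function of $x_{\partial\{t\}}$.* ■

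**Example 1** *On the $g\times g$ grid with $g\ge2$, let the target $(i,j)$ hold $(z_i,z_j)$, where $z\in\mathbb F_2^g$. The support is the union of the $i$th row and the $i$th column over all $i$ with $z_i=1$, so it is connected. Hence $N(G,6)\ge2^g$. The treewidth is $g$.* ■

Copying bits cannot reach the treewidth in general. The sets that carry different bits must pairwise intersect or be adjacent. With bounded degree and a fixed alphabet this permits only $O(\sqrt k)$ bits, while $w$ can be linear in $k$. Linear combinations remove this obstacle.

**Theorem 1 (Connected Codes and Treewidth)** *There are absolute constants $c,C>0$ such that the following hold for every $G$.*

(i) *$N(G,q)\le q^{w+1}$ for all $q$.*

(ii) *If $q\ge(12\Delta k)^{4\Delta}$, then $N(G,q)\ge q^{(w+1)/(5\Delta)}$.*

(iii) *If $q$ is sufficiently large in terms of $G$, then $N(G,q)\ge q^{c(w+1)/\sqrt{\log(w+1)}}$.*

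(iv) *If $q\ge2^{C\Delta}$, then $\log N(G,q)\ge (w+1)/\big(C\log^C(w+1)\big)$.* ■

For (ii) we place symbols on the edges and random linear checks at the vertices, in the manner of Tanner (1981). The checks balance the unknowns exactly, except for one missing check at each of $w+1$ well-connected vertices. A set containing at most half of those vertices is then overdetermined and supports no word. Related links between algebra and connectivity appear in Colin de Verdière (1998), who bounds eigenvalue multiplicities by treewidth, and in the graph codes of Alon et al. (2023).

### 3.2 Distributions Carried by a Code

Fix a connected code $\mathcal C$ with alphabet size $q-2$, and let $F=\{Y\}$ with $Y$ binary. For an arbitrary distribution $\rho$ on $\mathcal C\times\{0,1\}$, define $\mathbb P_\rho$ by tossing a fair coin $J$.

- If $J=0$, the targets take the two reserved values $\pm1$, with probability proportional to $\exp\big(\sum_{uv\in E(G)}x_ux_v\big)$, and $Y$ is an independent fair bit.
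- If $J=1$, the pair $(T,Y)$ is drawn from $\rho$.

Every target reveals $J$. The Ising component $J=0$ serves to destroy all CIs among the targets that $G$ does not imply.

**Lemma 2** *For every $\rho$, the distribution $\mathbb P_\rho$ has the following properties.*

(i) *$G$ is a target graph, and the marginal distribution of $T$ is faithful to $G$.*

(ii) *Each target $t$ has the unique MB $\partial\{t\}$.*

(iii) *Each target satisfies local composition.* ■

By (ii), the union of the single-target MBs contains no feature. Yet $\rho$ may make $Y$ any function of the word. Whenever $Y$ depends on $T$, the set $\{Y\}$ is the Markov boundary supplementary in the sense of Liu and Liu (2018).

### 3.3 The Cost of Discovery and of Prediction

**Theorem 2 (Discovery)** *For every $G$ and $q$, there is a family of distributions with one binary feature and margin $1/4$, all having properties* (i)–(iii) *of Lemma 2, for which the following holds. Any procedure that returns an MB of $T$ with probability at least $2/3$ on every member needs*
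$$n\ge\sqrt{N(G,q)}$$
*observations. In particular, $n\ge q^{(w+1)/(10\Delta)}$ when $q\ge(12\Delta k)^{4\Delta}$.* ■

The procedure may know $G$, all single-target MBs and the entire marginal distribution of $T$, since these are the same throughout the family.

**Theorem 3 (Prediction)** *Let $F=\emptyset$ and $N=N(G,q)$. The distributions faithful to $G$ contain a simplex of dimension $N-1$. If $n\le N/4$, then every estimator of $\mathbb P(T)$ has expected total variation error at least $1/8$ on some member of this simplex.* ■

In Theorem 3, intersection and composition hold, additivity holds for every set of targets, and every MB is known. These facts do not make the joint distribution easy to estimate.

## 4. Algorithms

This section shows that an ordering of width $w$ reduces the joint problem to questions involving at most $w+1$ targets. The proofs are again in Appendix B.

**Lemma 3** *Let $G$ be a target graph and fix an ordering. Then*
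$$t_i\perp\!\!\!\perp\{t_1,\dots,t_{i-1}\}\setminus B_i\mid B_i\cup F\qquad(1\le i\le k).\tag{1}$$
*A set $M\subseteq F$ is an Mb of $T$ if and only if $t_i\perp\!\!\!\perp F\setminus M\mid B_i\cup M$ for every $i$.* ■

### 4.1 An Ordered Grow–Shrink Algorithm

Lemma 3 leads to the following variant of the scheme of Tsamardinos et al. (2003).

**Algorithm 1.** *Input:* $G$ and an ordering of width $w$.

1. Set $M=\emptyset$.
2. While some $i$ and some $Y\in F\setminus M$ satisfy $t_i\not\perp\!\!\!\perp Y\mid B_i\cup M$, add $Y$ to $M$.
3. For each $Y\in M$ in turn, delete $Y$ if $t_i\perp\!\!\!\perp Y\mid B_i\cup(M\setminus\{Y\})$ for all $i$.
4. Return $M$.

**Theorem 4 (Correctness of Algorithm 1)** *Suppose that $G$ is a target graph, each target satisfies local composition, and all CI tests are correct. Then Algorithm 1 returns an MB of $T$ after $O(kp^2)$ tests, each involving at most $w+1$ targets.* ■

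For comparison, the last pruning step of `MIAMB` tests all $k$ targets jointly.

### 4.2 A Score-Based Algorithm

Algorithm 1 may condition on many features during its growing phase. To obtain a sample bound, we use a score instead.

**Definition 4** *A distribution with target graph $G$ has local order at most $s$ if there are an ordering of width $w$, an MB $M^*$ of $T$ of smallest cardinality, and sets $M_i\subseteq M^*$ with $|M_i|\le s$, such that $t_i\perp\!\!\!\perp F\setminus M_i\mid B_i\cup M_i$ for all $i$.* ■

By Lemma 3, one can always take $s=|M^*|$. A much smaller $s$ may do when different targets depend on different features.

For $M\subseteq F$, define
$$L(M)=\min\sum_{i=1}^kH(t_i\mid A_i\cup M_i).$$
The minimum is over all orderings, all $A_i\subseteq\{t_1,\dots,t_{i-1}\}$ with $|A_i|\le w$, and all $M_i\subseteq M$ with $|M_i|\le s$. Let $\widehat L$ be the same expression computed from empirical entropies.

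**Algorithm 2.** *Input:* the data and $w,s,\gamma$. Return a set $M\subseteq F$ of smallest cardinality such that $\widehat L(M)\le\widehat L(F)+\gamma/2$.

**Theorem 5 (Upper Bounds)** *Suppose that $G$ is a target graph and the local order is at most $s$. Put $d=w+s+1$ and $D=q^d$.*

(i) *Suppose also that the margin is $\gamma$. Put $\varepsilon=\gamma/\big(100k\log(kD/\gamma)\big)$ and let $0<\delta<1$. If*
$$n\ge8\varepsilon^{-2}\big(D+\ln(p^d/\delta)\big),$$
*then Algorithm 2 returns an MB of $T$ with probability at least $1-\delta$.*

(ii) *Given the ordering and the sets in Definition 4, estimate $\mathbb P(T\mid F)$ by the product of the empirical conditional distributions of $t_i$ given $B_i\cup M_i$. The total variation error, averaged over $F$ and the data, is at most $k\sqrt{D/n}$.* ■

Part (i) uses neither composition nor intersection, and Algorithm 2 is not given the graph.

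### 4.3 Complexity Analysis

Fix $G$, $p>k$, $s\ge1$ and $\gamma\le1/4$. Consider the distributions with target graph $G$, local order at most $s$ and margin $\gamma$. Let $n^*(q)$ be the least number of observations from which an MB of $T$ can be found, with probability at least $2/3$, for all of them. Also let $\dim(q)$ be the dimension of the semialgebraic set of all globally Markov distributions on $G$ with $q$ values per vertex.

**Corollary 1** *As $q\to\infty$,*
$$\frac{w+1}{10\Delta}\le\frac{\log n^*(q)}{\log q}\le w+s+1+o(1),
\qquad
\frac{w+1}{5\Delta}-o(1)\le\frac{\log\dim(q)}{\log q}\le w+1+o(1).$$
*Both lower bounds may be replaced by $c'(w+1)/\sqrt{\log(w+1)}$, with $c'>0$ absolute. The bounds on $n^*(q)$ remain valid if each target is required to satisfy local composition. The bounds on $\dim(q)$ remain valid for the faithful distributions.* ■

Thus, for bounded $\Delta$ and $s$, an ordering of minimum width gives the best possible exponent up to a constant factor. No choice of ordering in `MIAMB`, and no other algorithm, improves on this in the worst case.

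A positive Markov distribution is determined by its single-target conditionals, which comprise at most $kq^{\Delta+1}$ numbers. On cubic expander graphs $w$ is linear in $k$. For these graphs and large $q$, the positive model has dimension at most $kq^4$, while the faithful model has dimension $q^{\Omega(k)}$.

## 5. Concluding Remarks

For bounded degree and large alphabets, treewidth determines the worst-case cost of passing from single targets to multiple targets, up to a constant factor in the exponent. We close with four remarks on what remains open.

(i) The exponents do not match outside that regime. For unbounded degree a factor $\sqrt{\log w}$ remains. For a fixed alphabet and bounded degree a polylogarithmic factor remains, although Example 1 removes it for grids.

(ii) Corollary 1 concerns observations. Algorithm 2 uses exhaustive search. Algorithm 1 makes polynomially many tests, but we have not bounded the number of features in its conditioning sets.

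(iii) Composition and faithfulness hold exactly in the hard distributions, with no lower bound on the strength of each dependence. Quantitative versions of these assumptions might allow fewer observations.

(iv) The hard distributions are not positive, and in general they do not factorize over a sparse directed graph. Our lower bounds describe what follows from the stated CI assumptions. They do not apply when such a factorization is assumed as well.

## Appendix A. Quoted Results

For a vertex set $K$ in a graph or multigraph, let $e(K)$ be the number of edges with exactly one end in $K$.

**(Q1)** (Seymour and Thomas, 1993.) A *bramble* is a family of nonempty connected vertex sets, any two of which intersect or are joined by an edge. The maximum, over brambles of $G$, of the least size of a set meeting all members is $w+1$.

**(Q2)** (Arora et al., 2009; in this form, Feige et al., 2008.) There is an absolute $c_1>0$ with the following property. For every $\ell_1$ semimetric $d$ on a set $W$ of $h\ge2$ points, there is $f:W\to\mathbb R$ with $|f(u)-f(v)|\le d(u,v)$ and
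$$\sum_{\{u,v\}\subseteq W}|f(u)-f(v)|\ge\frac{c_1}{\sqrt{\log h}}\sum_{\{u,v\}\subseteq W}d(u,v).$$

**(Q3)** (Chuzhoy, 2016.) There is an absolute $C_0$ with the following property. Let $W$ be a set of $h\ge2$ vertices such that $e(K)\ge\min\{|K\cap W|,|W\setminus K|\}$ for all $K$. Then there is $W'\subseteq W$, with $|W'|\ge h/(C_0\log^{C_0}h)$, such that the pairs of any matching on $W'$ can be joined by paths that together use each edge at most $C_0$ times. This is her routing theorem for grouped terminals, with one terminal taken from each group.

**(Q4)** (Marcus et al., 2018.) For every $r\ge1$ there is a bipartite multigraph with two parts of size $r$ that is a union of $400$ perfect matchings and has all nontrivial singular values at most $2\sqrt{399}<40$. By the expander mixing lemma, the number of edges between sets of sizes $ar$ and $br$ in opposite parts differs from $400rab$ by at most $40r\sqrt{ab}$.

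**(Q5)** (Cover and Thomas, 2006, Theorem 17.3.3.) If two distributions on $D\ge2$ points have $\ell_1$ distance at most $\varepsilon\le1/2$, their entropies differ by at most $\varepsilon\log(D/\varepsilon)$.

Parts (i) and (ii) of Theorem 1 use only (Q1).

## Appendix B. Proofs

**Proof of Lemma 1** By linearity, $x_t$ fails to be a function of $x_Z$ exactly when some word vanishes on $Z$ but not at $t$. The support of that word is connected, so it lies in the component of $t$ in $G-Z$. If two components carried such words, their sum would have disconnected support. This proves the first statement.

For $Z=\partial\{t\}$, the component of $t$ is $\{t\}$, which is not the support of a word. ■

Theorem 1 needs three further lemmas. The first is known (Reed, 1997), and we include its short proof.

**Lemma 4** *There is $W\subseteq T$ with $|W|=w+1$ and the following property. If $X\cup X'=T$ and no edge joins $X\setminus X'$ to $X'\setminus X$, then*
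$$|X\cap X'|\ge\min\{|X\cap W|,|X'\cap W|\}.\tag{2}$$
*In particular, $e(K)\ge\min\{|K\cap W|,|W\setminus K|\}$ for every $K\subseteq T$.*

**Proof** By (Q1), choose a bramble whose smallest hitting set $W$ has size $w+1$. A member that avoids $X\cap X'$ lies in $X\setminus X'$ or in $X'\setminus X$. Members of both kinds cannot occur, since they would neither intersect nor be adjacent.

Suppose that none lies in $X'\setminus X$. Then $(W\setminus X')\cup(X\cap X')$ meets all members. Minimality of $|W|$ gives $|X\cap X'|\ge|W\cap X'|$. The other case is symmetric.

For the last statement, take $X=K\cup\partial K$ and $X'=T\setminus K$, and use $e(K)\ge|\partial K|$. ■

**Lemma 5** *Replace each edge of $G$ by one or more parallel edges, obtaining a multigraph with $m$ edges and maximum degree at most $\Delta'$. Let $W\subseteq T$ have at least two elements, and let $\ell\ge1$ be an integer such that, in the multigraph,*
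$$e(K)\ge\ell\min\{|K\cap W|,|W\setminus K|\}\qquad(K\subseteq T).\tag{3}$$
*If $Q\ge3m$ is a power of two, then $G$ has a connected code with alphabet size $Q^{4\Delta'}$ and at least $Q^{\ell|W|}$ words.*

**Proof** Label each edge of the multigraph by an element of $\mathbb F_Q^4$. Let $x_t\in\mathbb F_Q^{4\deg t}$ list the labels of the edges at $t$. The word $x=(x_t)$ determines the labeling. Put
$$r_t=2\deg t-\ell\,\mathbf 1[t\in W].$$
Applying (3) to single vertices shows that $r_t\ge0$. Choose independent uniform matrices $R_t$ over $\mathbb F_Q$ of size $r_t\times4\deg t$. Let $\mathcal C$ consist of the labelings with $R_tx_t=0$ for all $t$. There are $4m$ unknowns and $\sum_tr_t=4m-\ell|W|$ equations. Hence $|\mathcal C|\ge Q^{\ell|W|}$ for every choice of the matrices.

Call a nonempty set $K$ *light* if $|K\cap W|\le|W|/2$. Fix a light $K$, and let $i(K)$ be the number of edges inside it. A labeling with support exactly $K$ vanishes on all other edges, so there are at most $Q^{4i(K)}$ such labelings. Each belongs to $\mathcal C$ with probability $Q^{-\sum_{t\in K}r_t}$. By (3),
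$$\sum_{t\in K}r_t=4i(K)+2e(K)-\ell|K\cap W|\ge4i(K)+e(K).$$
Thus $K$ is the support of a word with probability at most $Q^{-e(K)}$.

The multigraph is connected. So $e(K)\ge1$ for light $K$, and the set of edges leaving $K$ determines $K$ up to complementation. The probability that some word has light support is therefore at most
$$2\sum_{j\ge1}\binom mjQ^{-j}\le2\big(\exp(1/3)-1\big)<1.$$
Fix matrices for which no word has light support.

Let $x\in\mathcal C$ be nonzero, and let $K$ be a component of its support. Both ends of an edge with nonzero label lie in the same component. Erasing all labels on edges outside $K$ therefore leaves $x_t$ unchanged for $t\in K$ and makes it zero for $t\notin K$. The result is a word with support $K$.

It follows that every component of the support of $x$ contains more than half of $W$. There is thus only one component, and it has at least two vertices. ■

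**Lemma 6** *Let $W$ be as in Lemma 4, $h=w+1$ and $\theta=c_1/(4\sqrt{\log h})$. There are weights $a_e\ge0$ on the edges of $G$ such that $\sum_{e\ni t}a_e\le1$ for every $t$, and the total weight leaving any $K$ is at least $\theta\min\{|K\cap W|,|W\setminus K|\}$.*

**Proof** Maximize $\lambda$ over such weights, subject to the weight leaving each $K$ being at least $\lambda|K\cap W||W\setminus K|$. By linear programming duality, the optimum is $\lambda=\sum_tg_t$ for some $g_t\ge0$ and $y_K\ge0$ satisfying
$$\sum_{\{u,v\}\subseteq W}d(u,v)=1,\qquad g_u+g_v\ge d(u,v)\quad(uv\in E(G)).$$
Here $d(u,v)=\sum_Ky_K|\mathbf 1_K(u)-\mathbf 1_K(v)|$, which is an $\ell_1$ semimetric.

Take $f$ from (Q2), and extend it to $T$ by $f(t)=\min_{u\in W}\{f(u)+d(u,t)\}$. The extension is still $1$-Lipschitz. We round it as in Feige et al. (2008). For real $z$, put
$$X_z=\{t:f(t)-g_t\le z\},\qquad X'_z=\{t:f(t)+g_t\ge z\}.$$
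These sets cover $T$. An edge from $u\in X_z\setminus X_z'$ to $v\in X_z'\setminus X_z$ would give $f(v)-f(u)>g_u+g_v\ge d(u,v)$, which is impossible.

Let $\alpha(z)=|\{u\in W:f(u)\le z\}|$. By (2), $|X_z\cap X_z'|\ge\alpha(z)(h-\alpha(z))/h$. Integrating over $z$ gives
$$2\lambda=2\sum_tg_t\ge\frac1h\sum_{\{u,v\}\subseteq W}|f(u)-f(v)|\ge\frac{c_1}{h\sqrt{\log h}}.$$
The lemma follows because $|K\cap W||W\setminus K|\ge(h/2)\min\{|K\cap W|,|W\setminus K|\}$. ■

**Proof of Theorem 1** Let $W$ be as in Lemma 4, and put $h=w+1\ge2$.

(i) The supports of the nonzero words form a bramble. Otherwise the sum of two words would have disconnected support. By (Q1), some set of at most $h$ vertices meets all these supports. Restriction to that set is injective on the code.

(ii) Let $Q$ be the largest power of two with $Q^{4\Delta}\le q-2$. Since $q-2\ge(11\Delta k)^{4\Delta}$, we have $Q>11\Delta k/2$. As $\Delta\ge2$ and $k\ge3$, this gives $Q\ge64$ and $Q\ge3|E(G)|$. Lemma 5, applied to $G$ with $\ell=1$, yields $N(G,q)\ge Q^h$. Finally, $q\le(2Q)^{4\Delta}+1\le Q^{5\Delta}$.

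(iii) Take the weights of Lemma 6 and an integer $R\ge\max\{k,1/\theta\}$. Give the edge $e$ multiplicity $\max\{1,\lceil Ra_e\rceil\}$. All degrees are at most $R+\Delta\le2R$, and (3) holds with $\ell=\lfloor\theta R\rfloor\ge\theta R/2$.

Let $Q$ be the largest power of two with $Q^{8R}\le q-2$. For large $q$, Lemma 5 applies and $q\le Q^{10R}$. Hence $N(G,q)\ge Q^{\ell h}\ge q^{\theta h/20}$.

(iv) Take $W'$ from (Q3). It suffices to show that $\log N(G,q)\ge|W'|$. This is clear if $|W'|\le1$. Otherwise put $r=\lfloor|W'|/2\rfloor$, and place the multigraph $\Gamma$ of (Q4) on $2r$ vertices of $W'$.

We first build an expander code on $\Gamma$ (Sipser and Spielman, 1996). Label its edges by elements of $\mathbb F_{512}$. At each vertex, require the $400$ incident labels to lie in a Reed–Solomon code of dimension $240$ and distance $161$. The solution space has dimension at least $400r-2r\cdot160=80r$.

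Consider the subgraph formed by the nonzero edges of a word. Let one of its components have $ar$ and $br$ vertices in the two parts. It has at least $160r\max\{a,b\}$ edg, so (Q4) gives
$$160r\sqrt{ab}\le400rab+40r\sqrt{ab}.$$
Hence $ab\ge0.09$. If a second component has proportions $a',b'$, then $ab'\ge0.09$ or $a'b\ge0.09$. By (Q4), an edge of $\Gamma$ joins the two components. Every nonzero word therefore has connected vertex support in $\Gamma$.

Now use (Q3) to route each of the $400$ matchings in $G$. For every routed path through a target, let that target store the label lists of both ends of the path. A target on no path stores zero. Each target lies on at most $400C_0\Delta$ paths, so the alphabet size is at most $2^{C\Delta}-2$ for a suitable $C$.

This encoding is linear and injective. The new support is the union of the paths having a nonzero end. It is connected and has at least two vertices. Thus $\log N(G,q)\ge720r\ge|W'|$. ■

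**Proof of Lemma 2** We begin with a standard fact about the Ising component. Fix the values on a set $Z$, and let $u,v$ be joined by a path in $G-Z$. Then their conditional covariance is positive.

To see this, take two conditionally independent copies $x,x'$, and let $S$ be the set where they differ. Then
$$2\operatorname{Cov}(x_u,x_v)=\mathbb E\big[(x_u-x_u')(x_v-x_v')\big]=4\,\mathbb E\big[x_ux_v\mathbf 1[u,v\in S]\big].$$
Given $S$ and the common values outside it, $x_S$ is an Ising model on $S$ with coupling $2$ and no field. Expand each edge factor as $\cosh2\,(1+x_ax_b\tanh2)$. This shows that its pair correlations are nonnegative, and positive for vertices joined by a path in $S$. The event $S=T\setminus Z$ has positive probability, so the fact follows.

Next let $A,B,Z\subseteq T$ be disjoint, with $A,B$ nonempty, and let $Z'$ be $Z$ or $Z\cup\{Y\}$. We claim that
$$A\perp\!\!\!\perp B\mid Z'\quad\Longleftrightarrow\quad Z\text{ separates }A\text{ from }B.\tag{4}$$

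- Suppose that $Z$ separates them. Since $G$ is connected, $Z$ is nonempty and reveals $J$. If $J=0$, the CI is the Markov property of the Ising model. If $J=1$, Lemma 1 shows that $A$ or $B$ is a function of $Z$.
- Suppose that $Z$ does not separate them. If $Z\ne\emptyset$, the covariance fact refutes the CI on the event $J=0$. If $Z=\emptyset$, both $A$ and $B$ reveal $J$, and $J$ is not a function of $Y$. So the CI fails here too.

This proves (4), and with it (i).

For (ii), the set $\partial\{t\}$ reveals $J$. It screens off $t$ when $J=0$, and it determines $t$ when $J=1$ by Lemma 1. So it is an Mb of $t$. If some Mb of $t$ omitted a neighbor $u$, weak union would give $t\perp\!\!\!\perp u\mid V\setminus\{t,u\}$, contrary to (4).

For (iii), suppose that $t\perp\!\!\!\perp X_j\mid Z'$ for $j=1,2$. We may assume that each $X_j$ is disjoint from $Z'$. Put $B=(X_1\cup X_2)\cap T$ and $Z=Z'\cap T$. If $B=\emptyset$, then $X_1\cup X_2$ equals $X_1$ or $X_2$ and there is nothing to prove. Otherwise, decomposition and (4) show that $Z$ separates $t$ from $B$.

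If $Y\notin X_1\cup X_2$, then (4) finishes the proof. If $Y\in X_1\cup X_2$, then $Z'=Z$ and $t\perp\!\!\!\perp Y\mid Z$. Also $t\perp\!\!\!\perp B\mid Z\cup\{Y\}$ by (4). Contraction gives $t\perp\!\!\!\perp B\cup\{Y\}\mid Z$. ■

**Proof of Theorem 2** Take a connected code $\mathcal C$ of size $N=N(G,q)$, and let $x$ be uniform on it. Let $\mathbb P_0$ be $\mathbb P_\rho$ when $\rho$ is the law of $x$ and an independent fair bit. For $\sigma:\mathcal C\to\{0,1\}$, let $\mathbb P_\sigma$ be $\mathbb P_\rho$ when $\rho$ is the law of $(x,\sigma(x))$. Lemma 2 applies to all these distributions.

Under $\mathbb P_0$, the unique MB of $T$ is empty. Under $\mathbb P_\sigma$, we have $H(Y\mid T)=1/2$ and $1/4\le\mathbb P_\sigma(Y=1)\le3/4$. Hence $I(T;Y)>0.81-0.5>1/4$, and the unique MB is $\{Y\}$. All members of the family therefore have margin $1/4$.

Choose $\sigma$ uniformly at random, and generate its value at a word when that word is first observed. Each such value is a fresh fair bit. So samples from $\mathbb P_0$ and from $\mathbb P_\sigma$ can be coupled to agree unless some word is observed twice. That event has probability at most
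$$\binom n2\frac1{4N}\le\frac{n^2}{8N}.$$
A successful procedure returns $\emptyset$ with probability at least $2/3$ in the first experiment and at most $1/3$ in the second. Hence $n^2/(8N)\ge1/3$, and $n\ge\sqrt N$. Theorem 1(ii) gives the last statement. ■

**Proof of Theorem 3** By Lemma 2(i), the marginal of $T$ under every $\mathbb P_\rho$ is faithful to $G$. As the distribution on $\mathcal C$ varies, these marginals form a simplex of dimension $N-1$.

Split $\mathcal C$ into $N/2$ pairs. Select one word from each pair, independently and uniformly, and use the uniform distribution on the selected words. Each selected word then has overall probability $1/N$.

If $n\le N/4$, at least $N/4$ pairs are absent from the data. Given the data, the two choices for an absent pair are equally likely, and their probability vectors are at $\ell_1$ distance $2/N$. Each absent pair thus contributes at least $1/N$ to the expected $\ell_1$ error. The expected total variation error, averaged over the selections, is at least $1/8$. The same is therefore true for some selection. ■

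**Proof of Lemma 3** Apply Definition 2 to $U=D_i$. This set contains $t_i$ and none of its predecessors, so decomposition gives (1). Consequently,
$$H(T\mid F)=\sum_iH(t_i\mid B_i\cup F).\tag{5}$$

If $M$ is an Mb of $T$, weak union and decomposition give the stated CIs. Conversely, these CIs and (5) give
$$H(T\mid F)=\sum_iH(t_i\mid B_i\cup M)\ge H(T\mid M)\ge H(T\mid F).$$
So the loss of $M$ is zero. ■

**Proof of Theorem 4** At the end of Step 2, repeated use of local composition gives $t_i\perp\!\!\!\perp F\setminus M\mid B_i\cup M$ for all $i$. Hence $M$ is an Mb by Lemma 3.

For an Mb $M$ and $Y\in M$, the condition in Step 3 holds exactly when $M\setminus\{Y\}$ is an Mb. This follows from Lemma 3, by contraction in one direction and decomposition in the other. A retained feature cannot become removable later, because supersets of Mbs are Mbs. The output is therefore minimal.

Step 2 makes at most $p$ passes of at most $kp$ tests, and Step 3 makes at most $kp$ tests. ■

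**Proof of Theorem 5** Consider the empirical distribution of any set of at most $d$ variables. By the Cauchy–Schwarz inequality, its expected $\ell_1$ error is at most $\sqrt{D/n}$.

(i) This expectation is at most $\varepsilon/2$. Changing one observation changes the error by at most $2/n$. By the bounded differences inequality, the error exceeds $\varepsilon$ with probability at most $\exp(-n\varepsilon^2/8)\le\delta/p^d$. There are at most $p^d$ nonempty sets to consider. So by (Q5), with probability at least $1-\delta$, all their entropies are estimated within
$$\varepsilon\log(D/\varepsilon)\le\frac{\gamma(2+\log100)}{100k}\le\frac\gamma{10k}.$$
On this event $|\widehat L(M)-L(M)|\le\gamma/5$ for all $M\subseteq F$.

The chain rule gives $L(M)\ge H(T\mid M)\ge H(T\mid F)$. Definition 4 and (5) give $L(M^*)=L(F)=H(T\mid F)$. Hence $\widehat L(M^*)\le\widehat L(F)+2\gamma/5$, and $M^*$ passes the test in Algorithm 2.

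If $M$ is not an Mb, the margin gives $\widehat L(M)\ge\widehat L(F)+3\gamma/5$, and $M$ fails. The output is thus an Mb of smallest cardinality, and so an MB.

(ii) Couple the true and estimated conditional distributions one target at a time, using (1) and Definition 4. The error is at most the sum over $i$ of the total variation errors of the $i$th factors, each averaged over the true distribution of $B_i\cup M_i$.

By the triangle inequality, the $i$th term is at most half the sum of the empirical $\ell_1$ errors on $\{t_i\}\cup B_i\cup M_i$ and on $B_i\cup M_i$. This holds for any choice of the estimate at unobserved conditioning values. The expectation of each term is therefore at most $\sqrt{D/n}$. ■

**Proof of Corollary 1** The bounds on $n^*(q)$ follow from Theorems 1, 2 and 5(i). The distributions in Theorem 2 have local order at most one. Adding constant features to reach $p$ variables preserves their MBs, their margin and local composition.

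The lower bounds on $\dim(q)$ follow from Theorems 1 and 3. For the upper bound, apply (1) with $F=\emptyset$. Every globally Markov distribution then lies in the image of one polynomial map with at most $kq^{w+1}$ parameters. ■
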